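\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,twoside,left=3cm,right=2.8cm,top=3.1cm,bottom=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathcal B}
\newcommand{\TT}{\mathcal T}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\nn}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Brascamp--Lieb with an averaged Hessian]{The Brascamp--Lieb inequality with an averaged Hessian}
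\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be a log-concave probability measure on $\RR^n$ with a $C^2$
potential $V$. Suppose that $V$ is uniformly convex only on average, in the
sense that $\nabla^2V$ dominates a matrix field $0\preceq P\preceq\id$ whose
mean is at least $\eta\id$. For every fixed $\eta>0$ we prove that the
Poincar\'e constant of $\mu$ is at most $e^{O(\sqrt{\log n})}$, and for every
$\eta<1/2$ we show that this rate is attained. The upper bound uses the recent
solution of the Kannan--Lov\'asz--Simonovits conjecture; with the earlier
logarithmic estimate, the exponent loses a factor $\sqrt{\log\log n}$. We also
show that the rotation-trick inequality, in which the Hessian is summed over
two independent points before it is inverted, has no dimension-free analogue
for three points. For even measures and even functions it has none for four
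points.
\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $V:\RR^n\to\RR$ be a convex $C^2$ function such that
$\dd\mu=e^{-V}\dd x$ is a probability measure. If $\nabla^2V\succ0$, the
inequality of Brascamp and Lieb \cite{BL76} bounds the variance of every $C^1$
function $f\in L^2(\mu)$ by
\begin{equation}\label{eq:BL}
\var_\mu f\le\int\left\langle(\nabla^2V)^{-1}\nabla f,\nabla f\right\rangle\dd\mu .
\end{equation}
For linear functions, \eqref{eq:BL} and the Cram\'er--Rao inequality place the
covariance matrix between two means of the inverse Hessian:
\begin{equation}\label{eq:sandwich}
\left(\int\nabla^2V\,\dd\mu\right)^{-1}\preceq\cov(\mu)\preceq\int(\nabla^2V)^{-1}\dd\mu .
\end{equation}
The upper bound inverts the Hessian point by point. It becomes useless if at
every point $V$ is flat in some direction, even when the flat directions change
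from one point to another and every fixed direction is well curved on average.
This paper is concerned with the price of averaging the Hessian before it is
inverted.

A small amount of averaging is free. For $N\ge2$ define
\[
H_{V,N}(x)=\int\left(\nabla^2V(x)+\nabla^2V(y_2)+\dots+\nabla^2V(y_N)\right)^{-1}
\dd\mu(y_2)\cdots\dd\mu(y_N).
\]
Using a rotation trick which goes back to \cite{BL75}, Cordero-Erausquin,
Livshyts and Rotem \cite[Theorem 1.7]{CLR} proved that
\begin{equation}\label{eq:rotation}
\var_\mu f\le\int\left\langle H_{V,2}\nabla f,\nabla f\right\rangle\dd\mu
\end{equation}
when $\mu$ and $f$ are even. If the cross term in their proof is estimated by
the Cauchy--Schwarz inequality, one gets \eqref{eq:rotation} with a factor $2$
and no symmetry assumption. Unlike the improvements of \eqref{eq:BL} for even
functions in \cite{CEFM,CR,KU}, this inequality lets the curvature at one
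point compensate for its absence at another. However, $H_{V,2}$ is infinite if
$\nabla^2V$ has rank less than $n/2$ everywhere.

In Sections \ref{sec:coupling} and \ref{sec:upper} we prove an inequality which
requires only a lower bound on the mean of a truncation of the Hessian.
Throughout the paper $c,C>0$ are universal constants, and for $0<\eta\le1$ we
write
\[
\omega(n,\eta)=\sqrt{\log n\cdot\log(2/\eta)}+\log(2/\eta).
\]

\begin{theorem}\label{thm:upper}
Let $\mu$ be a probability measure on $\RR^n$ with density $e^{-V}$, where $V$
is $C^2$ and convex, and let $0<\eta\le1$. Assume that there is a measurable
field $P$ of symmetric matrices such that
\begin{equation}\label{eq:hyp}
0\preceq P(x)\preceq\id,\qquad P(x)\preceq\nabla^2V(x)\quad\text{for all }x,
\qquad\int P\,\dd\mu\succeq\eta\id .
\end{equation}
Put $K=e^{C\omega(n,\eta)}$. Then every $C^1$ function $f\in L^2(\mu)$ satisfies
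\begin{equation}\label{eq:main}
\var_\mu f\le K\int|\nabla f|^2\dd\mu .
\end{equation}
\end{theorem}

For fixed $\eta$, the constant $K$ grows more slowly than any power of $n$. The
truncation $P\preceq\id$ is needed even on the line: for $V(x)=(x/L)^{2j}+\mathrm{const}$
with $j$ large, the variance is of order $L^2$ while the mean of $V''$ is
arbitrarily large. As an example of \eqref{eq:hyp}, let
$V(x)=\sum_iv_i(\langle x,a_i\rangle)$, where the $v_i$ are convex and
$\sum_ia_i\otimes a_i=\id$. The theorem applies as soon as each of the events
$\{v_i''(\langle x,a_i\rangle)\ge1\}$ has probability at least $\eta$. Nothing
has to be known about their joint distribution.

The proof uses the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{KLS},
which was settled in the recent preprints \cite{BKL,SZ}. We keep track of the
KLS constant throughout. With Klartag's published estimate \cite{Klartag} in
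place of these preprints, the same argument gives
$K=e^{O(\sqrt{\log n\log\log n})}$ for fixed $\eta$. Note that KLS compares the
Poincar\'e constant with the covariance, and that the whole difficulty in
Theorem \ref{thm:upper} is to bound the covariance.

In affine invariant form, the theorem is a Brascamp--Lieb inequality with an
added averaged term, and it reverses the first inequality in
\eqref{eq:sandwich}.

\begin{corollary}\label{cor:BL}
Let $\mu$, $V$, $\eta$ and $K$ be as above. Let $P$ be a measurable matrix field
with $0\preceq P\preceq\nabla^2V$ whose mean $T=\int P\,\dd\mu$ is finite and
positive definite, and assume that $P(x)\preceq T/\eta$ for all $x$. Then
$\cov(\mu)\preceq KT^{-1}$, and every $C^1$ function $f\in L^2(\mu)$ satisfies
\[
\var_\mu f\le2\int\left\langle\left(\nabla^2V+K^{-1}T\right)^{-1}\nabla f,\nabla f\right\rangle\dd\mu .
\]
\end{corollary}

Several earlier results involve averaged curvature. Veysseire \cite{Veysseire}
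bounds the spectral gap by the harmonic mean of the smallest eigenvalue of the
curvature tensor; see also \cite{CFG}. Magazinov and Peled \cite{MP} bound the
variance of $\langle x,\theta\rangle$ by a quantile of
$\langle(\nabla^2V)^{-1}\theta,\theta\rangle$. In both cases the smallest
eigenvalue or the inverse is taken first, whereas \eqref{eq:hyp} allows the
Hessian to have rank about $\eta n$ at every point. Estimates for
$\int\log\det\nabla^2V\,\dd\mu$, as in \cite{AKSW,Score}, are volumetric and
do not control an individual direction.

\medskip

One might expect the dimension to be absent from Theorem \ref{thm:upper}. In
Section \ref{sec:free} we observe that this is so in two cases, again by KLS.

\begin{proposition}\label{prop:free}
In the setting of Theorem \ref{thm:upper}, the inequality \eqref{eq:main} holds
with $K=C$ if $\eta\ge1-c$. It holds with $K=C/\eta^2$ if $V$ is unconditional,
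that is, even in each coordinate separately.
\end{proposition}

In general the expectation is wrong, and the rate in Theorem \ref{thm:upper} is
the true one. We prove this in Section \ref{sec:trees}.

\begin{theorem}\label{thm:lower}
For every $0<\eta<1/2$ there is $c_\eta>0$ with the following property. For
every $n$ there are a smooth probability density $e^{-V}$ on $\RR^n$ and a unit
vector $\theta$ such that $\dd\mu=e^{-V}\dd x$ satisfies
\[
0\preceq\nabla^2V\preceq\id,\qquad\int\nabla^2V\,\dd\mu\succeq\eta\id,\qquad
\var_\mu\langle x,\theta\rangle\ge e^{c_\eta\omega(n,\eta)} .
\]
If $\eta<1/3$, then $\mu$ may be chosen even. For $\eta\le1/4$ one may in
addition take $c_\eta$ to be a universal constant.
\end{theorem}

Thus the best constant $K(n,\eta)$ in \eqref{eq:main} satisfies
\[
c\,\omega(n,\eta)\le\log K(n,\eta)\le C\,\omega(n,\eta)
\qquad\text{for all }n\ge1,\quad0<\eta\le1/4,
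\]
and restricting to even measures does not change this.

Finally, in Section \ref{sec:replicas} we return to \eqref{eq:rotation}. The
same construction shows that the number of points in the rotation trick cannot
be increased freely, even at the cost of a constant.

\begin{theorem}\label{thm:replicas}
Let $N\ge3$. For all sufficiently large $n$ there are a smooth probability
density $e^{-V}$ on $\RR^n$ with $\nabla^2V\succ0$, and a non-constant
polynomial $f$, such that $\dd\mu=e^{-V}\dd x$ satisfies
\[
\var_\mu f\ge e^{c\sqrt{\log n}}\int\left\langle H_{V,N}\nabla f,\nabla f\right\rangle\dd\mu .
\]
One may take $f$ to be linear. If $N\ge4$, one may instead take both $\mu$ and
$f$ to be even.
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:replicas} do not depend on KLS.

Let us indicate where the rate comes from. In the examples the coordinates are
the vertices of a tree, and each coordinate is tied by a stiff constraint to a
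nonlinear function of its children. The normal to the constraint rotates, which
produces curvature on average, while the variance grows by a constant factor
from each level to the next. To keep $V$ convex, a coordinate of variance $R$
needs a number of children which is a power of $R$. Hence $\log n$ is of order
$(\log R)^2$. The upper bound shows, roughly speaking, that such a cascade is
unavoidable: if the covariance has $k$ eigenvalues of a large size $R$, then it
has about $kR^{c}$ eigenvalues which are not much smaller. Its main ingredient
is Proposition \ref{prop:transfer}, which transfers flatness of the potential
from a large scale at one point to the unit scale at distant points.

\section{Preliminaries}\label{sec:prelim}

Let $\kappa=\kappa_n\ge1$ be the smallest constant such that every log-concave
probability measure $\nu$ with a density on $\RR^n$ satisfies
\begin{equation}\label{eq:KLS}
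\var_\nu f\le\kappa\int\left\langle\cov(\nu)\nabla f,\nabla f\right\rangle\dd\nu
\end{equation}
for all $C^1$ functions $f\in L^2(\nu)$. By \cite{Klartag} we have
$\kappa_n\le C\log(n+1)$, and by \cite{BKL,SZ} we have $\kappa_n\le C$.

A Poincar\'e inequality can be merged with \eqref{eq:BL} by the usual $L^2$
argument.

\begin{lemma}\label{lem:merge}
Let $\nu$ be a probability measure with density $e^{-U}$, where $U$ is $C^2$ and
convex. Let $A\succ0$ be a matrix such that
$\var_\nu f\le\int\langle A\nabla f,\nabla f\rangle\dd\nu$ for all $C^1$
functions $f\in L^2(\nu)$. Then, for all such $f$,
\[
\var_\nu f\le2\int\left\langle(\nabla^2U+A^{-1})^{-1}\nabla f,\nabla f\right\rangle\dd\nu .
\]
\end{lemma}

\begin{proof}
After a linear change of variables, $A=\id$. Put
$Lu=\Delta u-\langle\nabla U,\nabla u\rangle$ for $u\in C_c^\infty$. Bochner's
identity gives $\int\langle\nabla^2U\nabla u,\nabla u\rangle\dd\nu\le\int(Lu)^2\dd\nu$.
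From $\int|\nabla u|^2\dd\nu=-\int uLu\,\dd\nu$ and the hypothesis we also get
$\int|\nabla u|^2\dd\nu\le\int(Lu)^2\dd\nu$. Since
$\int fLu\,\dd\nu=-\int\langle\nabla f,\nabla u\rangle\dd\nu$, it follows that
\[
\left(\int fLu\,\dd\nu\right)^2\le
2\int\left\langle(\nabla^2U+\id)^{-1}\nabla f,\nabla f\right\rangle\dd\nu\cdot\int(Lu)^2\dd\nu .
\]
The functions $Lu$ are dense among the functions of mean zero in $L^2(\nu)$, see
\cite{CEFM}, and the lemma follows.
\end{proof}

\subsection*{Gaussian convolution}

Let $X$ have law $\dd\nu=e^{-U}\dd x$, with $U$ convex and $C^2$, and let $Z$ be
an independent standard Gaussian vector. For $t>0$ we write $e^{-U_t}$ for the
density of $X+\sqrt tZ$. The conditional law of $X$ given $X+\sqrt tZ=y$ is the
probability measure $\nu_{t,y}$ with density proportional to
$e^{-U(x)-|x-y|^2/2t}$. Differentiating under the integral gives
\begin{equation}\label{eq:derivatives}
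t\nabla U_t(y)=y-\int x\,\dd\nu_{t,y}(x),\qquad
t\nabla^2U_t(y)=\id-\frac1t\cov(\nu_{t,y}).
\end{equation}
By \eqref{eq:BL} we have
$\cov(\nu_{t,y})\preceq\int(\nabla^2U+t^{-1}\id)^{-1}\dd\nu_{t,y}$. Consequently
\begin{equation}\label{eq:smoothing}
0\preceq t\nabla^2U_t\preceq\id,\qquad
\int\nabla^2U_1\,e^{-U_1}\dd y\succeq\id-\int(\nabla^2U+\id)^{-1}\dd\nu .
\end{equation}

We also need the fact that a very noisy observation is almost uncorrelated with
every function of $X$. This is a form of the maximal correlation bound of
Klartag and Ordentlich \cite{KO}, and we include the short proof.

\begin{lemma}\label{lem:weak}
Let $F\subseteq\RR^n$ be a subspace such that $\var\langle X,\theta\rangle\le r$
for all unit vectors $\theta\in F$. Let $W=\pi_F(X+\sqrt tZ)$, where $\pi_F$ is
the orthogonal projection onto $F$. Then every bounded measurable $g$ satisfies
\[
\var\EE[g(X)\mid W]\le\frac{\kappa r}{t}\var g(X).
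\]
\end{lemma}

\begin{proof}
Let $\psi(W)=\EE[g(X)\mid W]-\EE g(X)$ and $h(x)=\EE\psi(\pi_F(x+\sqrt tZ))$. Then
$\nabla h(x)=t^{-1/2}\EE[Z\psi(\pi_F(x+\sqrt tZ))]$ belongs to $F$, and Bessel's
inequality gives $\EE|\nabla h(X)|^2\le\EE\psi(W)^2/t$. By \eqref{eq:KLS},
$\var h(X)\le\kappa r\,\EE\psi(W)^2/t$. It remains to apply the Cauchy--Schwarz
inequality to $\EE\psi(W)^2=\cov(g(X),h(X))$.
\end{proof}

\section{Comparing the Hessian at two scales}\label{sec:coupling}

For a convex $C^1$ function $U$ write
\[
\BB_U(x,x')=\left\langle\nabla U(x)-\nabla U(x'),x-x'\right\rangle\ge0 .
\]
By \eqref{eq:smoothing}, $\BB_{U_t}(y,y')\le|y-y'|^2/t$. We begin by realizing
all the measures $\nu_{t,y}$ on one probability space, using the classical
synchronous coupling of Langevin diffusions.

\begin{lemma}\label{lem:coupling}
Let $\dd\nu=e^{-U}\dd x$ be a probability measure, where $U$ is convex and $C^2$
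with bounded Hessian, and let $t>0$. There is a random $1$-Lipschitz map
$\Phi:\RR^n\to\RR^n$ such that $\Phi(y)$ has law $\nu_{t,y}$ for every $y$, and
\begin{equation}\label{eq:coupling}
\EE\,\BB_U(\Phi(y),\Phi(y'))+\frac1t\EE\left|\Phi(y)-\Phi(y')-(y-y')\right|^2=\BB_{U_t}(y,y')
\end{equation}
for all $y,y'\in\RR^n$. Moreover, if $\Pi$ is an orthogonal projection of rank at
most $k$, then
\begin{equation}\label{eq:trace-Lip}
t\left|\tr\left(\Pi\nabla^2U_t(y)\right)-\tr\left(\Pi\nabla^2U_t(y')\right)\right|
\le2\sqrt{k\,\BB_{U_t}(y,y')} .
\end{equation}
\end{lemma}

\begin{proof}
Let $(B_s)_{s\in\RR}$ be a two-sided Brownian motion, the same for all $y$, and
consider
\[
\dd x_s=-\left(\nabla U(x_s)+\frac{x_s-y}{t}\right)\dd s+\sqrt2\,\dd B_s .
\]
The drift is Lipschitz and $\nu_{t,y}$ is invariant. If $x_s$ and $x_s'$ are
solutions with parameters $y$ and $y'$, then $\Delta_s=x_s-x_s'$ is
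differentiable and
\begin{equation}\label{eq:ode}
\frac12\frac{\dd}{\dd s}|\Delta_s|^2
=-\BB_U(x_s,x_s')-\frac1t|\Delta_s|^2+\frac1t\langle\Delta_s,y-y'\rangle .
\end{equation}
For $y=y'$ this shows that solutions approach each other exponentially fast.
Hence the solution started from the origin at time $-s_0$ converges in $L^2$, as
$s_0\to\infty$, to a solution $x_s(y)$ with law $\nu_{t,y}$. These solutions
are jointly stationary in $s$. For solutions with a common starting point,
\eqref{eq:ode} gives $|\Delta_s|\le|y-y'|$. Thus $\Phi(y)=x_0(y)$ has a
$1$-Lipschitz version.

Integrate \eqref{eq:ode} over $[0,1]$ for the stationary solutions and take
expectations. With $\Delta=\Phi(y)-\Phi(y')$ we get
\[
t\,\EE\,\BB_U(\Phi(y),\Phi(y'))+\EE|\Delta|^2=\langle\EE\Delta,y-y'\rangle .
\]
By \eqref{eq:derivatives},
$\langle\EE\Delta,y-y'\rangle=|y-y'|^2-t\BB_{U_t}(y,y')$. Expanding
$\EE|\Delta-(y-y')|^2$ now gives \eqref{eq:coupling}.

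For the last claim, \eqref{eq:derivatives} shows that the square root of
$\tr(\Pi(\id-t\nabla^2U_t(y)))$ is the $L^2$ norm of
$t^{-1/2}\Pi(\Phi(y)-\EE\Phi(y))$. The norms corresponding to $y$ and $y'$ are at
most $\sqrt k$. By the triangle inequality and \eqref{eq:coupling}, they differ
by at most
\[
t^{-1/2}\left(\EE|\Delta-\EE\Delta|^2\right)^{1/2}
\le t^{-1/2}\left(\EE|\Delta-(y-y')|^2\right)^{1/2}\le\sqrt{\BB_{U_t}(y,y')} .
\]
This proves \eqref{eq:trace-Lip}.
\end{proof}

For the rest of this section and in the next one, $e^{-V}$ is a probability
density with $V$ convex and $C^2$, and
\[
U=V_1,\qquad\dd\nu=e^{-U}\dd x .
\]
Thus $0\preceq\nabla^2U\preceq\id$. Since $U=(V_{1/2})_{1/2}$ and $V_{1/2}$ has
bounded Hessian, \eqref{eq:trace-Lip} also gives
\begin{equation}\label{eq:trace-Lip-U}
\left|\tr\left(\Pi\nabla^2U(x)\right)-\tr\left(\Pi\nabla^2U(x')\right)\right|\le4\sqrt{k\,\BB_U(x,x')} .
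\end{equation}

The next proposition says that if $U_t$ is almost flat along a subspace at a
point $y'$, then $U$ is almost flat along the same subspace on average under
$\nu_{t,y}$. Because of the factor $t^{-1/4}$, the point $y$ may be much farther
from $y'$ than the natural distance $\sqrt{kt}$.

\begin{proposition}\label{prop:transfer}
Let $t\ge1$, $0<\e\le1$ and $y'\in\RR^n$. Let $\Pi$ be an orthogonal projection
of rank at most $k$ such that $t\tr(\Pi\nabla^2U_t(y'))\le\e k$. Then for every
$y\in\RR^n$,
\[
\int\tr\left(\Pi\nabla^2U\right)\dd\nu_{t,y}
\le6\sqrt\e\,k+\frac{6}{\e\,t^{1/4}}\sqrt{k\left(k+\frac{|y-y'|^2}{t}\right)} .
\]
\end{proposition}

\begin{proof}
Let $\Phi$ be as in Lemma \ref{lem:coupling}, and let $\xi$ be an independent
centered Gaussian vector with covariance $\Pi$. Put
\[
X=\Phi(y),\qquad X'=\Phi(y'),\qquad X''=\Phi(y'+\e\sqrt t\,\xi).
\]
We contract $X'$ and $X''$ towards $X$, by setting
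\[
z'=X+\frac{X'-X}{\sqrt t},\qquad z''=X+\frac{X''-X}{\sqrt t}.
\]
Note that $\xi$ is independent of $(X,z')$. Write
$\beta=t^{-1/2}(k+|y-y'|^2/t)$.

We first show that $z''$ is close to $z'+\e\xi$. By \eqref{eq:coupling} and
Gaussian integration by parts,
\[
\EE|z''-z'-\e\xi|^2\le\EE\,\BB_{U_t}(y'+\e\sqrt t\,\xi,y')
=\e^2t\,\EE\tr\left(\Pi\nabla^2U_t(y'+\e\sqrt t\,\xi)\right).
\]
By \eqref{eq:trace-Lip} and the assumption, the right-hand side is at most
$\e^2(\e k+2\e\sqrt k\,\EE|\xi|)$. Hence
\begin{equation}\label{eq:close}
\EE|z''-z'-\e\xi|^2\le3\e^3k .
\end{equation}

Next consider the random convex function
\[
\varphi(z)=U(z)-U(X)-\langle\nabla U(X),z-X\rangle .
\]
It satisfies $0\le\varphi(z)\le\BB_U(z,X)$. Its gradient is $1$-Lipschitz, and
therefore $|\nabla\varphi|^2\le2\varphi$. Convexity along the segments $[X,X'']$
and $[X,X']$ gives
\[
\varphi(z'')\le t^{-1/2}\BB_U(X'',X),\qquad\BB_U(z',X)\le t^{-1/2}\BB_U(X',X).
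\]
By \eqref{eq:coupling}, both right-hand sides have expectation at most $\beta$.
Together with \eqref{eq:close}, the first of these bounds yields
\[
\left(\EE|\nabla\varphi(z'+\e\xi)|^2\right)^{1/2}\le\sqrt{2\beta}+\sqrt{3\e^3k}.
\]
Integrating by parts in $\xi$ once more, we obtain
\[
\EE\tr\left(\Pi\nabla^2U(z'+\e\xi)\right)=\frac1\e\EE\langle\nabla\varphi(z'+\e\xi),\xi\rangle
\le\frac{\sqrt{2\beta k}}{\e}+\sqrt{3\e}\,k .
\]
Finally we use \eqref{eq:trace-Lip-U} to pass from $z'+\e\xi$ to $z'$, and from
$z'$ to $X$. In expectation the first step costs at most $4\e k$, and the second
at most $4\sqrt{\beta k}$. Thus
$\EE\tr(\Pi\nabla^2U(X))\le6\sqrt\e\,k+6\sqrt{\beta k}/\e$, as required.
\end{proof}

\section{A Brascamp--Lieb inequality with an averaged Hessian}\label{sec:upper}

Theorem \ref{thm:upper} will follow from a covariance estimate for the
smoothed measure $\nu$.

\begin{proposition}\label{prop:covariance}
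Assume that $J=\int\nabla^2U\,\dd\nu$ satisfies $J\succeq\eta\id$, where
$0<\eta\le1$. Then for every real $p\ge2$,
\[
\cov(\nu)\preceq n^{1/p}\left(\frac{100\kappa}{\eta}\right)^{48p}\id .
\]
\end{proposition}

\begin{proof}
We may assume that $\Sigma=\cov(\nu)$ is diagonal, with entries
$\lambda_1\ge\dots\ge\lambda_n$.

\medskip\noindent
\textbf{Step 1: choice of scales.}
Choose $k$ to maximize $k\lambda_k^p$, and put $R=\lambda_k$. Then
\begin{equation}\label{eq:regular}
\lambda_i\le R(k/i)^{1/p}\qquad\text{for all }i .
\end{equation}
In particular $\lambda_1\le n^{1/p}R$. Set $\e=(\eta/(100\kappa))^4$. It is enough
to prove that $R<\e^{-12p}$, so assume the contrary. Let
\[
t=\e^2R\ge1,
\]
and let $D\ge k$ be the number of indices $i$ with $\lambda_i>\e t$. By
\eqref{eq:regular} and $p\ge2$,
\begin{equation}\label{eq:D}
D\le\e^{-3p}k,\qquad\frac1D\sum_{i\le D}\lambda_i\le\frac1k\sum_{i\le k}R\sqrt{k/i}\le2R .
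\end{equation}

Let $X$ have law $\nu$ and let $Y=X+\sqrt tZ$, so that $Y$ has density $e^{-U_t}$.
Let $\Theta$ be the orthogonal projection onto the first $k$ coordinates. Let
$Q(y)$ be the spectral projection of $t\nabla^2U_t(y)$ corresponding to the
interval $[0,\e]$, and put
\[
B=\EE\left[Q(Y)\Theta Q(Y)\right],\qquad0\preceq B\preceq\id .
\]
We shall obtain contradictory upper and lower bounds for $\tr B$.

\medskip\noindent
\textbf{Step 2: the upper bound.}
Let $W$ consist of the last $n-D$ coordinates of $Y$, with $W=0$ if $D=n$. Put
$M=\EE[\nabla^2U(X)\mid W]$, so that $0\preceq M\preceq\id$ and $\EE M=J$. We
apply Lemma \ref{lem:weak} with $r=\e t$ to each entry of
$\nabla^2U(X)J^{-1}\Theta$, and find that
\begin{equation}\label{eq:M-J}
\EE\nn{(M-J)J^{-1}\Theta}_{HS}^2\le\frac{\kappa\e k}{\eta^2}\le\frac{\sqrt\e\,k}{\eta^2}.
\end{equation}

Let $Y'$ be a copy of $Y$ which has the same last $n-D$ coordinates $W$ and is
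conditionally independent of $Y$ given $W$. Then
\[
M=\EE\left[\int\nabla^2U\,\dd\nu_{t,Y}\,\Big|\,Y'\right].
\]
Moreover, \eqref{eq:D} gives
\[
k+\frac{\EE|Y-Y'|^2}{t}\le k+\frac2t\sum_{i\le D}(\lambda_i+t)\le7\e^{-2}D\le7\e^{-3p-2}k .
\]
Let $\Pi$ be the orthogonal projection onto the range of $Q(Y')\Theta$. It is a
function of $Y'$, it has rank at most $k$, and
$t\tr(\Pi\nabla^2U_t(Y'))\le\e k$. Applying Proposition \ref{prop:transfer} at
$(y,y')=(Y,Y')$ and taking expectations, we get
\begin{equation}\label{eq:PiM}
\EE\tr(\Pi M)\le6\sqrt\e\,k+6\sqrt7\,\e^{-(3p+5)/2}R^{-1/4}k\le22\sqrt\e\,k .
\end{equation}
In the last step we used $R^{-1/4}\le\e^{3p}$ and $p\ge2$.

Now write
\[
Q(Y')\Theta=\Pi\Theta=\Pi MJ^{-1}\Theta-\Pi(M-J)J^{-1}\Theta .
\]
Since $M^2\preceq M$, we have
$\nn{\Pi MJ^{-1}\Theta}_{HS}^2\le\eta^{-2}\tr(\Pi M)$. Thus \eqref{eq:M-J} and
\eqref{eq:PiM} imply
\begin{equation}\label{eq:trB}
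\tr B=\EE\nn{Q(Y')\Theta}_{HS}^2\le\frac{46\sqrt\e}{\eta^2}k\le\frac{k}{128\kappa^2}.
\end{equation}

\medskip\noindent
\textbf{Step 3: the lower bound.}
By \eqref{eq:KLS}, Lemma \ref{lem:merge} applies to the law of $Y$ with
$A=\kappa(\Sigma+t\id)$. Write $Q=Q(y)$. As
$\nabla^2U_t(y)\succeq(\e/t)(\id-Q)$, every unit vector $\theta$ satisfies
\begin{align*}
\left\langle(\nabla^2U_t+A^{-1})^{-1}\theta,\theta\right\rangle
&\le\sup_w\Big(2\langle\theta,w\rangle-\langle A^{-1}w,w\rangle-\frac\e t|(\id-Q)w|^2\Big)\\
&\le\langle AQ\theta,Q\theta\rangle+\frac t\e ,
\end{align*}
where we split $\theta=Q\theta+(\id-Q)\theta$. We use the lemma for each of the
first $k$ coordinate functions and add the results. Since $\tr B\le k$, this
gives
\[
kR\le2\tr(AB)+\frac{2kt}{\e}\le2\kappa\tr(\Sigma B)+(2\kappa\e^2+2\e)kR
\le2\kappa\tr(\Sigma B)+\frac{kR}4 .
\]
If $\lambda_i>16\kappa R$, then $i<k$ and $\lambda_i\le R\sqrt{k/i}$, so that
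$i<k/(16\kappa)^2$. The sum of these eigenvalues is therefore at most
$kR/(8\kappa)$. As $0\le B_{ii}\le1$, we conclude from \eqref{eq:trB} that
\[
2\kappa\tr(\Sigma B)\le32\kappa^2R\tr B+\frac{kR}4\le\frac{kR}2 .
\]
Hence $kR\le3kR/4$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:hyp},
$(\nabla^2V+\id)^{-1}\preceq(P+\id)^{-1}\preceq\id-P/2$. Applying
\eqref{eq:smoothing} to $V$, we get
\begin{equation}\label{eq:J}
J=\int\nabla^2U\,\dd\nu\succeq\frac\eta2\id .
\end{equation}
Since $\cov(\mu)\preceq\cov(\nu)$, Proposition \ref{prop:covariance} and
\eqref{eq:KLS} show that the Poincar\'e constant of $\mu$ is at most
$n^{1/p}e^{49p\ell}$, where $\ell=\log(200\kappa/\eta)$. The choice
$p=2+\sqrt{(\log n)/\ell}$ gives the bound
\[
\exp\left(50\sqrt{\ell\log n}+98\ell\right).
\]
For $\kappa\le C$ this is at most $e^{C\omega(n,\eta)}$. For
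$\kappa\le C\log(n+1)$ it gives the weaker estimate stated in the introduction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BL}]
The statement is invariant under linear changes of variables, so we may assume
that $T=\eta\id$. Then \eqref{eq:hyp} holds. As $\id\preceq T^{-1}$, Theorem
\ref{thm:upper} gives
$\var_\mu f\le K\int\langle T^{-1}\nabla f,\nabla f\rangle\dd\mu$. Linear
functions give the first claim, and Lemma \ref{lem:merge} gives the second.
\end{proof}

\section{Two dimension-free cases}\label{sec:free}

\begin{proof}[Proof of Proposition \ref{prop:free}]
Let $\lambda$ be the largest eigenvalue of $\cov(\mu)$, with unit eigenvector
$\theta$. The Poincar\'e constant of $\mu$ is at most $\kappa\lambda$, so it
suffices to bound $\lambda$.

For $0\le s\le1$ and $a>0$, convexity in $s$ gives $(s+1/a)^{-1}\le a(1-s)+1$.
Lemma \ref{lem:merge} with $A=\kappa\lambda\id$ then yields
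\[
\lambda\le2\int\left\langle\left(P+(\kappa\lambda)^{-1}\id\right)^{-1}\theta,\theta\right\rangle\dd\mu
\le2\kappa\lambda(1-\eta)+2 .
\]
If $\eta\ge1-1/(4\kappa)$, it follows that $\lambda\le4$.

Now let $V$ be unconditional. Then so is $U=V_1$, and $\cov(\nu)$ is diagonal.
The restriction $w$ of $U$ to a line parallel to the $i$-th axis is even and
convex, with $w''\le1$. Hence $(w')^2\le2(w-w(0))$, and
\[
\int_\RR w''e^{-w}=\int_\RR(w')^2e^{-w}\le2e^{-w(0)}\int_0^\infty\sqrt{2s}\,e^{-s}\dd s=\sqrt{2\pi}\,e^{-w(0)} .
\]
Integrating over the other coordinates and using \eqref{eq:J}, we get
$\eta/2\le\sqrt{2\pi}\rho_i(0)$, where $\rho_i$ is the density of the $i$-th
marginal of $\nu$. An even log-concave density $\rho$ on the line has variance
at most $C/\rho(0)^2$. Therefore $\lambda\le C/\eta^2$.
\end{proof}

\section{Log-concave measures indexed by trees}\label{sec:trees}

We now construct the examples and prove Theorem \ref{thm:lower}. The basic step
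turns a normalized sum of nonlinear functions of independent copies into a new
coordinate of a log-concave vector. To our knowledge, a suspension of this kind
also appears in the proof of the KLS conjecture in \cite{BKL}. Here the step is
iterated, and the loss which it creates is multiplied at every level.

Fix $q\in\{2,3\}$ and $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently
small universal constant. Put
\[
m=\lceil\delta^{-9}\rceil,\qquad\phi(s)=\frac{\sin(\delta s)}{\delta},\qquad\psi(s)=\sqrt{1+s^2},
\]
and let $\xi$ be a random variable with density proportional to $e^{-\psi}$.

Let $\TT_0$ be a single vertex. For $j\ge1$, the tree $\TT_j$ has a root $o$ with
$qm$ children, arranged in $m$ \emph{groups} of size $q$, and each child is the
root of a copy of $\TT_{j-1}$. A vertex has \emph{height} $j$ if the subtree
below it, including itself, is a copy of $\TT_j$. For $d\ge1$,
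\begin{equation}\label{eq:size}
|\TT_d|\le2(qm)^d\le\delta^{-10d}.
\end{equation}

We define probability measures $\mu_j$ on $\RR^{\TT_j}$ recursively. The measure
$\mu_0$ is the standard Gaussian. Given $\mu_{j-1}$, let
$\phi_{j-1}=\phi/\nn{\phi(x_o)}_{L^2(\mu_{j-1})}$. Let $\tilde\mu_j$ be the law
under which the subtrees of the children of $o$ are independent with law
$\mu_{j-1}$, and
\[
x_o=\frac1{\sqrt m}\sum_I\prod_{v\in I}\phi_{j-1}(x_v)+\delta\xi .
\]
Here $I$ runs over the groups of children of $o$, and $\xi$ is independent of
the subtrees. Finally, let $\mu_j$ be the probability measure proportional to
$e^{-\delta^2x_o^2/2}\tilde\mu_j$.

\begin{lemma}\label{lem:moments}
For every $j$, the variable $x_o$ is symmetric under $\mu_j$, and
\[
\int x_o^2\,\dd\mu_j\ge\int\phi(x_o)^2\dd\mu_j\ge\frac1{1+\delta}.
\]
In particular $(\phi_j')^2\le1+\delta$. For $j\ge1$ we also have
$\mu_j\le e^{\delta^2}\tilde\mu_j$.
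\end{lemma}

\begin{proof}
We use $\phi(s)^2\le s^2$ and
$\phi(s)^2e^{-\delta^2s^2/2}\ge s^2-\delta^2s^4$. The case $j=0$ follows at once.
Assume the claim for $j-1$. Under $\tilde\mu_j$, the $m$ products in the
definition of $x_o$ are independent and symmetric, have variance $1$, and are
bounded by $3\delta^{-3}$. Their normalized sum has fourth moment at most
$3+9\delta^{-6}/m\le4$. Thus, under $\tilde\mu_j$, the variable $x_o$ is
symmetric with $1\le\EE x_o^2\le2$ and $\EE x_o^4\le C$. By Jensen's inequality,
the normalizing constant $\EE e^{-\delta^2x_o^2/2}$ lies in $[e^{-\delta^2},1]$.
This gives $\mu_j\le e^{\delta^2}\tilde\mu_j$, as well as
$\int\phi(x_o)^2\dd\mu_j\ge1-C\delta^2\ge(1+\delta)^{-1}$.
\end{proof}

Fix $d\ge1$. For a vertex $u\in\TT_d$ of height $j\ge1$, define
\[
g_u(x)=x_u-\frac1{\sqrt m}\sum_I\prod_{v\in I}\phi_{j-1}(x_v),\qquad
\Lambda_u(x)=\delta^{-2}\psi''(g_u(x)/\delta),
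\]
where $I$ runs over the groups of children of $u$. For a leaf $u$, put $g_u=x_u$
and $\Lambda_u=1/2$. The measure $\mu_d$ has density $e^{-V}$, where, up to an
additive constant,
\[
V(x)=\sum_{u\text{ a leaf}}\frac{x_u^2}2+\sum_{u\text{ not a leaf}}\left(\frac{\delta^2x_u^2}2+\psi\left(\frac{g_u(x)}\delta\right)\right).
\]
If $u$ has height $j\ge1$, then for every vector $w$,
\begin{equation}\label{eq:gradient}
w_u=\langle\nabla g_u,w\rangle+\frac1{\sqrt m}\sum_vc_vw_v,\qquad
c_v=\phi_{j-1}'(x_v)\prod_{v'}\phi_{j-1}(x_{v'}).
\end{equation}
Here $v$ runs over the children of $u$, and $v'$ over the other members of the
group of $v$. Note also that
\begin{equation}\label{eq:Lambda}
\int\Lambda_o^{-1}\dd\tilde\mu_j=\delta^2\,\EE(1+\xi^2)^{3/2}\le C\delta^2\qquad(j\ge1).
\end{equation}

\begin{lemma}\label{lem:convex}
The function $V$ is smooth, and
\begin{equation}\label{eq:Hessian}
\nabla^2V\succeq\sum_{u\in\TT_d}\Lambda_u\nabla g_u\otimes\nabla g_u\succ0 .
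\end{equation}
For every diagonal matrix $G\succ0$, the matrix $\int(\nabla^2V+G)^{-1}\dd\mu_d$
is diagonal. If $q=3$, then $V$ is even.
\end{lemma}

\begin{proof}
The Hessian of $\psi(g_u/\delta)$ is
$\Lambda_u\nabla g_u\otimes\nabla g_u+\delta^{-1}\psi'(g_u/\delta)\nabla^2g_u$.
The matrix $\nabla^2g_u$ has one $q\times q$ block for each group of children of
$u$, and its entries are bounded by $3\delta^{-1}m^{-1/2}$. Every vertex lies in
at most one group, and $|\psi'|\le1$. Hence the sum over $u$ of the second terms
has operator norm at most $9\delta^{-2}m^{-1/2}\le\delta^2$. It is absorbed by
the quadratic part of $V$, with at least $1/2$ left over at each leaf. This
proves the first inequality in \eqref{eq:Hessian}. The second holds because the
vectors $\nabla g_u$ form a triangular basis.

Call $\sigma\in\{\pm1\}^{\TT_d}$ admissible if $\prod_{v\in I}\sigma_v=\sigma_u$
for every group $I$ of children of every vertex $u$. Since $\phi$ is odd, we then
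have $g_u(\sigma x)=\sigma_ug_u(x)$ and $V(\sigma x)=V(x)$. For $q=3$, the choice
$\sigma\equiv-1$ is admissible, so $V$ is even.

Choose an admissible $\sigma$ uniformly at random, working down from the root.
Each $\sigma_u$ is uniform. Two distinct vertices have independent signs, unless
$q=2$ and they form a group. In that case the product of their signs is the sign
of their parent. So $\EE\sigma_u\sigma_v=0$ whenever $u\ne v$. The matrix
$S=\int(\nabla^2V+G)^{-1}\dd\mu_d$ satisfies $S_{uv}=\sigma_u\sigma_vS_{uv}$ for
every admissible $\sigma$, and is therefore diagonal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $q=3$ if $\eta<1/3$, and $q=2$ otherwise, so that $q\eta<1$. Given $d\ge1$,
put
\[
a=(q\eta)^{-1/3}>1,\qquad\eta'=a\eta<\frac12,\qquad\delta=c_0(a-1)a^{-d-1},
\]
where $c_0\le\delta_0$ is a small universal constant. Let $G$ be the diagonal
matrix with $G_u=a^j/2$ for $u$ of height $j$. We claim that
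\begin{equation}\label{eq:claim}
\int(\nabla^2V+G)^{-1}\dd\mu_d\preceq(1-\eta)G^{-1}.
\end{equation}
By Lemma \ref{lem:convex}, only the diagonal entries have to be checked.

Define $r_u=1$ for a leaf, and for the other vertices define recursively
\[
b_u=\Lambda_u^{-1}+\frac1m\sum_vc_v^2r_v,\qquad r_u=\frac{b_u}{1+G_ub_u},
\]
where $v$ runs over the children of $u$. The function $r_u$ depends only on the
coordinates in the subtree of $u$. Let $\QQ_u(w)$ be the sum of
$\Lambda_v\langle\nabla g_v,w\rangle^2+G_vw_v^2$ over all $v$ in this subtree.
Then $w_u^2\le r_u\QQ_u(w)$. Indeed, this is an equality at the leaves. If it
holds for the children of $u$, then \eqref{eq:gradient} and the Cauchy--Schwarz
inequality give $w_u^2\le b_u(\QQ_u(w)-G_uw_u^2)$, which is the assertion for
$u$. In view of \eqref{eq:Hessian}, we conclude that
\begin{equation}\label{eq:resolvent}
\left((\nabla^2V+G)^{-1}\right)_{uu}\le r_u .
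\end{equation}

Let $z_j=\frac{a^j}2\int r_o\,\dd\mu_j$, where $o$ is the root of $\TT_j$. We show
by induction that $z_j\le1-\eta'$. This is true for $z_0=1/2$. By Lemma
\ref{lem:moments}, $c_v^2\le(1+\delta)\prod_{v'}\phi_{j-1}(x_{v'})^2$. Under
$\tilde\mu_j$ the last product has mean $1$ and is independent of $r_v$. Using
\eqref{eq:Lambda}, $\mu_j\le e^{\delta^2}\tilde\mu_j$ and $\delta a^j\le1$, we get
\[
\frac{a^j}2\int b_o\,\dd\mu_j\le C\delta+(1+2\delta)qa\,z_{j-1}
\le\frac{1-\eta'}{\eta'}\left(C\delta+\frac{1+2\delta}a\right)\le\frac{1-\eta'}{\eta'} .
\]
The second inequality uses $qa\eta'=1/a$ and $\eta'<1/2$. The third holds for
small $c_0$, because $\delta\le c_0(1-1/a)$. Since $s\mapsto s/(1+s)$ is concave
and increasing, Jensen's inequality gives $z_j\le1-\eta'$.

Iterating the bound $\mu_j\le e^{\delta^2}\tilde\mu_j$, we see that the marginal
of $\mu_d$ on the subtree of a vertex of height $j$ is at most
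$e^{d\delta^2}\mu_j$. From $d(a-1)\le a^d$ we get
\[
d\delta^2\le c_0^2(a-1)a^{-3}\le(a-1)\eta=\eta'-\eta .
\]
Therefore $G_u\int r_u\,\dd\mu_d\le e^{\eta'-\eta}(1-\eta')\le1-\eta$ for every
vertex $u$. Together with \eqref{eq:resolvent}, this proves \eqref{eq:claim}.

Let $X$ have law $\mu_d$, and let $\mu$ be the law of $G^{1/2}X+Z$. It is even if
$q=3$. By \eqref{eq:claim} and \eqref{eq:smoothing}, the Hessian of its potential
lies between $0$ and $\id$ and has mean at least $\eta\id$. By Lemma
\ref{lem:moments}, the root coordinate has variance at least $a^d/4$ under $\mu$.
Taking a product with a standard Gaussian measure, we obtain such an example in
every dimension $n\ge|\TT_d|$.

It remains to choose $d$. Write $\ell=\log(2/\eta)$. By \eqref{eq:size} and the
definitions of $a$ and $\delta$, there is $C_\eta$ such that
\[
\log|\TT_d|\le C_\eta d^2\ell,\qquad\log a\ge\ell/C_\eta .
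\]
For $\eta\le1/4$ we have $a\ge(4/3)^{1/3}$, and $C_\eta$ may be taken universal.
Let $d=\lfloor\sqrt{(\log n)/(C_\eta\ell)}\rfloor$. If $a^d\ge16$, the example
above has variance at least $e^{d\ell/(2C_\eta)}\ge e^{c_\eta\omega(n,\eta)}$.
Otherwise $d$ is bounded in terms of $C_\eta$, and so is $\omega(n,\eta)/\ell$. In
that case the Gaussian measure with covariance $\eta^{-1}\id$ has all the
required properties, since $1/\eta\ge e^{\ell/2}$.
\end{proof}

\section{The rotation trick with more than two points}\label{sec:replicas}

\begin{proof}[Proof of Theorem \ref{thm:replicas}]
The matrix $H_{V,N}$ decreases with $N$. It is thus enough to consider $N=3$ and
$N=4$. We use the measures $\mu_d$ of the previous section, with $q=N-1$ and
$\delta=\delta_0(4/5)^d$.

Given $x^1,\dots,x^N\in\RR^{\TT_d}$, define $r_u=2/N$ for a leaf, and otherwise
\[
r_u=\frac1{N^2}\sum_{i=1}^N\frac1{\Lambda_u(x^i)}+\frac1m\sum_v\bar c_v^{\,2}r_v,\qquad
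\bar c_v=\frac1N\sum_{i=1}^Nc_v(x^i),
\]
where $v$ runs over the children of $u$. Let $\QQ_u(w)$ now be the sum of
$\Lambda_v(x^i)\langle\nabla g_v(x^i),w\rangle^2$ over all $i$ and all $v$ in the
subtree of $u$. Averaging \eqref{eq:gradient} over the $N$ points gives
\[
w_u=\frac1N\sum_{i=1}^N\langle\nabla g_u(x^i),w\rangle+\frac1{\sqrt m}\sum_v\bar c_vw_v .
\]
By induction and the Cauchy--Schwarz inequality, $w_u^2\le r_u\QQ_u(w)$. Hence
\eqref{eq:Hessian} yields
\[
\Big(\big(\nabla^2V(x^1)+\dots+\nabla^2V(x^N)\big)^{-1}\Big)_{oo}\le r_o .
\]

Let $\rho_j=\int r_o\,\dd\mu_j^{\otimes N}$. Work under $\tilde\mu_j^{\otimes N}$,
and condition on the coordinates of all $N$ points in the subtree of a child $v$
of the root. This determines $r_v$. The variables $c_v(x^1),\dots,c_v(x^N)$ are
then independent and centered, with variance at most $1+\delta$. Hence
$\bar c_v^{\,2}$ has conditional mean at most $(1+\delta)/N$. By
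\eqref{eq:Lambda} and Lemma \ref{lem:moments},
\[
\rho_j\le e^{N\delta^2}\left(C\delta^2+(1+\delta)\frac qN\rho_{j-1}\right)\le C\delta^2+\frac45\rho_{j-1},
\]
because $q/N\le3/4$. It follows that
\[
\int(H_{V,N})_{oo}\,\dd\mu_d\le\rho_d\le C(4/5)^d .
\]
On the other hand, $s=\var_{\mu_d}(x_o)\ge1/2$. For the linear function $f=x_o$,
the ratio of the variance to $\int\langle H_{V,N}\nabla f,\nabla f\rangle\dd\mu_d$
is therefore at least $c(5/4)^d$.

If $N=4$, the measure $\mu_d\otimes\mu_d$ is even, and so is $f(x,y)=x_oy_o$. The
variance of $f$ is $s^2$. The matrix $H_{V,N}$ of the product measure is block
diagonal, with one block depending only on $x$ and the other only on $y$. So the
corresponding integral is at most $2s\rho_d$, and the ratio is again at least
$c(5/4)^d$.

By \eqref{eq:size}, the dimension in both cases is at most $e^{Cd^2}$. Additional
Gaussian coordinates do not change the ratio, so for large $n$ we may take $d$ of
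order $\sqrt{\log n}$.
\end{proof}

\begin{remark}
Three questions are not settled here. Proposition \ref{prop:free} and Theorem
\ref{thm:lower} show that $\sup_nK(n,\eta)$ passes from infinite to finite at a
critical value of $\eta$ in $[1/2,1)$. The inequality \eqref{eq:rotation}
suggests that this value is $1/2$, but we do not prove it. We also do not know
whether even measures satisfy a dimension-free inequality with $H_{V,3}$, or
whether the rate in Theorem \ref{thm:replicas} is optimal.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AKSW}
S. Artstein-Avidan, B. Klartag, C. Sch\"utt and E. Werner,
\emph{Functional affine-isoperimetry and an inverse logarithmic Sobolev
inequality}, J. Funct. Anal. \textbf{262} (2012), 4181--4204.

\bibitem{BKL}
P. Bizeul, B. Klartag and J. Lehec,
preprint proving the Kannan--Lov\'asz--Simonovits conjecture (2026).

\bibitem{BL75}
H. J. Brascamp and E. H. Lieb,
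\emph{Some inequalities for Gaussian measures and the long-range order of the
one-dimensional plasma}, in \emph{Functional Integration and its Applications}
(A. M. Arthurs, ed.), Clarendon Press, 1975, pp. 1--14.

\bibitem{BL76}
H. J. Brascamp and E. H. Lieb,
\emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems,
including inequalities for log concave functions, and with an application to the
diffusion equation}, J. Funct. Anal. \textbf{22} (1976), 366--389.

\bibitem{CFG}
P. Cattiaux, M. Fathi and A. Guillin,
\emph{Self-improvement of the Bakry--Emery criterion for Poincar\'e inequalities
and Wasserstein contraction using variable curvature bounds},
J. Math. Pures Appl. \textbf{166} (2022), 1--29.

\bibitem{CEFM}
D. Cordero-Erausquin, M. Fradelizi and B. Maurey,
\emph{The (B) conjecture for the Gaussian measure of dilates of symmetric convex
sets and related problems}, J. Funct. Anal. \textbf{214} (2004), 410--427.

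\bibitem{CLR}
D. Cordero-Erausquin, G. V. Livshyts and L. Rotem,
\emph{Remarks on the Brascamp--Lieb inequality}, arXiv:2610.34289 (2026).

\bibitem{CR}
D. Cordero-Erausquin and L. Rotem,
\emph{Improved log-concavity for rotationally invariant measures of symmetric
convex sets}, Ann. Probab. \textbf{51} (2023), 987--1003.

\bibitem{KLS}
R. Kannan, L. Lov\'asz and M. Simonovits,
\emph{Isoperimetric problems for convex bodies and a localization lemma},
Discrete Comput. Geom. \textbf{13} (1995), 541--559.

\bibitem{Klartag}
B. Klartag,
\emph{Logarithmic bounds for isoperimetry and slices of convex sets},
Ars Inven. Anal. (2023), Paper No. 4.

\bibitem{KO}
B. Klartag and O. Ordentlich,
\emph{The strong data processing inequality under the heat flow},
IEEE Trans. Inform. Theory \textbf{71} (2025).

\bibitem{KU}
A. V. Kolesnikov and J. Ulivelli,
\emph{A logarithmic Brascamp--Lieb variance inequality}, arXiv:2610.21669 (2026).

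\bibitem{MP}
A. Magazinov and R. Peled,
\emph{Concentration inequalities for log-concave distributions with applications
to random surface fluctuations}, Ann. Probab. \textbf{50} (2022), 735--770.

\bibitem{SZ}
Z. Song and X. Zhang,
\emph{An $O(1)$ bound for the KLS constant}, arXiv:2610.01447 (2026).

\bibitem{Veysseire}
L. Veysseire,
\emph{A harmonic mean bound for the spectral gap of the Laplacian on Riemannian
manifolds}, C. R. Math. Acad. Sci. Paris \textbf{348} (2010), 1319--1322.

\bibitem{Score}
\emph{The entropy of the score for log-concave measures}, preprint,
arXiv:2612.50034.

\end{thebibliography}
\end{document}
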